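# Approximating the Line-Constrained k-median to High Accuracy in Near-Linear Time for Euclidean and Semialgebraic Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line-constrained $k$-median problem asks for $k$ facilities on a given line that minimize the weighted sum of distances from $n$ demand points to their nearest facilities. Near-linear algorithms are known in $L_1$ and $L_\infty$, where $\mathcal O(n)$ median candidates suffice. For the Euclidean distance, the optimum cannot even be expressed by radicals. We show that for the Euclidean norm, and for every fixed $L_\alpha$ or semialgebraic norm in fixed dimension, a $(1+\varepsilon)$-approximate solution can be found deterministically in $n\log^{\mathcal O(1)}(n/\varepsilon)$ time on a real RAM, for any $k$ and any line. For a norm of bounded distortion that can only be evaluated, we obtain $n^2\log^{\mathcal O(1)}(n/\varepsilon)$ time. We prove that $\Omega(n^2)$ evaluations are then necessary, even with randomization, already for $k=2$ and $\varepsilon=1/(8n^7)$. Both algorithms run a dynamic program on a Monge DAG while skipping almost all of its nodes.

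**Keywords:** $k$-median · Dynamic programming · Monge property · Euclidean distance

## 1 Introduction

We are given a set $P$ of $n$ *demand points* in $\mathbb R^d$ with positive weights $w(p)$, a *facility line* $\chi$, and a norm $N$. The *line-constrained $k$-median* problem is to choose a set $Q\subseteq\chi$ of at most $k$ *facilities* minimizing

$$\sum_{p\in P}\ \min_{q\in Q}\ w(p)\cdot N(p-q).$$

We denote the minimum by $\mathrm{OPT}$. The dimension $d$ is fixed, and the classical case is $d=2$.

What can be computed depends on the norm. In $L_1$ and $L_\infty$, the cost of a demand point is a piecewise linear function of the position of its facility, so only the breakpoints need to be considered. In $L_2$, the optimum is in general not expressible by radicals, already for $k=1$ [3]. The natural substitute for an exact algorithm is then one whose running time is polylogarithmic in $1/\varepsilon$, as achieved for the unconstrained geometric median by Cohen et al. [9]. We obtain such algorithms for every $k$ and the following classes:

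- **$L_\alpha$ norms**, for any fixed real $\alpha\ge1$, including the Euclidean norm.
- **Semialgebraic norms**, whose unit ball is given by a fixed Boolean combination of polynomial inequalities.
- **Black-box norms**, which can only be evaluated, and are within a known constant factor of the Euclidean norm.

Wang and Zhang [13] solved the planar problem for the squared Euclidean distance, and for $L_1$ and $L_\infty$ with an axis-parallel line. Gawrychowski and Zatorski [10] handled all lines in $L_1$ and $L_\infty$. They reduced the problem to a minimum weight $k$-link path in a DAG of median candidates. They also proved that this DAG is Monge for *every* convex distance, but their algorithms rely on a short list of candidates and on range queries specific to $L_1$. Chen and Xu [7] treated arbitrary piecewise linear unimodal costs, in time almost linear in the number of breakpoints. Chi and Lian [8] recently found minimum weight $k$-link paths in $n$-node Monge DAGs in $\mathcal O(n\log n)$ time.

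These results leave a gap for curved unit balls. Approximating the costs by piecewise linear functions, or the line by a grid, makes the running time polynomial in $1/\varepsilon$. In $L_2$, one can instead use the fact that clusters are contiguous along $\chi$. However, every edge weight is then a 1-median problem, and solving these separately takes at least quadratic time in the worst case. We close this gap with the following bounds.

| Norm | Solution | Time complexity |
|---|---|---|
| *Gawrychowski and Zatorski [10], combined with [8]* | | |
| $L_1$, $L_\infty$ in the plane | exact | $\mathcal O(n\log^2 n)$ |
| *Our results* | | |
| $L_2$, $L_\alpha$, semialgebraic (Theorem 17) | $1+\varepsilon$ | $n\log^{\mathcal O(1)}(n/\varepsilon)$ |
| black-box (Theorem 12) | $1+\varepsilon$ | $n^2\log^{\mathcal O(1)}(n/\varepsilon)$ |
| black-box, $k=2$, $\varepsilon\le 1/(8n^7)$ (Theorem 19) | $1+\varepsilon$ | $\Omega(n^2)$ |

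The upper bounds are deterministic and count real RAM operations. They do not depend on $k$, the weights or the spread of the points. We have not optimized the exponent of the logarithm, and we do not improve the exact algorithms for $L_1$ and $L_\infty$.

We use the DAG of [10] with $(n/\varepsilon)^{\mathcal O(1)}$ candidates. Our main contribution is to show that, after putting a price on facilities, the table of the dynamic program consists of nearly linearly many simple pieces. These pieces can be found with only a polylogarithmic dependence on the number of candidates.

Several other ingredients are known. Dynamic programming for unimodal costs goes back to Hsu et al. [11]. Searching for row minima by halving is standard [1], and Monge searching was combined with batched evaluation of piecewise linear costs in [7,15]. Pricing the links and swapping two paths are techniques from [2,4]. Subdividing towards the singularities of an algebraic function is a standard way to approximate it, see [14].

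## 2 Preliminaries

On our real RAM, arithmetic, comparisons, division of indices with remainder, evaluating $N$, and finding the real roots of a polynomial of constant degree all take $\mathcal O(1)$ time. We write $|v|$ for the Euclidean length and fix $\kappa\ge1$ such that

$$|v|/\kappa\le N(v)\le\kappa|v|\quad\text{for all }v.$$

We assume that $k\le n$ and $0<\varepsilon\le1$, and put $L=\log(2\kappa n/\varepsilon)$. When $a$ and $b$ are indices, $[a,b]$ is an interval of integers.

**Definition 1.** *A function $W$ is concave Monge if $W(a,b)+W(a',b')\le W(a,b')+W(a',b)$ whenever $a\le a'$ and $b\le b'$.*

A function on $[1,M]$ is *unimodal* with *mode* $\mu$ if it is nonincreasing on $[1,\mu]$ and nondecreasing on $[\mu,M]$. We will store functions in the following compressed form.

**Definition 2.** *A family of functions on $[1,M]$ is simple, with cost $\tau\ge1$, if it contains the constants, is closed under addition, and supports each of the following in time $\tau$: adding two members, evaluating a member, and minimizing a member over a given interval.*

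A *piecewise simple* function is given by a partition of an interval into *pieces*, with a member of the family for each piece. Its *size* is the number of pieces. It has a *break* at $i$ if $i$ and $i+1$ lie in different pieces. By merging in pairs, we can add $t$ such functions of total size $\sigma$ in $\mathcal O(\sigma\tau\log(t+1))$ time. Every break of the sum is a break of a summand.

**Lemma 3.** *Let $x_1<\dots<x_M$ be reals, each computable from its index in $\mathcal O(1)$ time.*

*(a) Let $g$ be a polynomial of degree at most $D$, where $D\ge1$. In $(D+\log M)^{\mathcal O(1)}$ time, we can split any interval of indices into $\mathcal O(D^2)$ runs on which $i\mapsto g(x_i)$ is monotone. Hence these functions form a simple family with $\tau=(D+\log M)^{\mathcal O(1)}$.*

*(b) Let $f_1,\dots,f_n$ be convex functions that can be evaluated in $\mathcal O(1)$ time. The functions $i\mapsto c+\sum_j c_jf_j(x_i)$ with all $c_j\ge0$ form a simple family with $\tau=\mathcal O(n\log M)$.*

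*Proof.* (a) For $j=D,\dots,1$ we maintain a partition such that the derivative $g^{(j)}$ does not change sign on the real interval spanned by any part. For $j=D$ one part suffices. If the property holds for $j+1$, then $g^{(j)}$ is monotone on each span. Whenever it has opposite signs at the two ends, we split the part by binary search. Each split uses a different root of $g^{(j)}$, so there are at most $D$ splits for each $j$. At the end, $g$ is monotone on every part, and its minimum is attained at an end of a part.

(b) We store the coefficients. Every member is a convex function of $x_i$, so it can be minimized by a binary search that compares neighbouring values. □

We need two more tools. The first is an algorithm for the weighted $k$-center on a line.

**Lemma 4** ([6]). *Given $n$ reals $c_p$ with positive weights $w(p)$, a set $Q$ of at most $k$ reals minimizing $\max_p\min_{q\in Q}w(p)|c_p-q|$ can be found in $\mathcal O(n\log n)$ time.*

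The second is a Bernstein-type inequality, see also [12]. A holomorphic function is *$\Delta$-valent* if it takes every value at most $\Delta$ times.

**Lemma 5.** *For every $\Delta$ there is a constant $C$ such that every $\Delta$-valent function $\psi$ on the open unit disc satisfies $|\psi(z)|\le C\max_{x\in[-1/16,1/16]}|\psi(x)|$ for $|z|\le1/2$.*

*Proof.* Write $\psi=\sum_j a_jz^j$. Cartwright's theorem [5] states that

$$|\psi(z)|\le A(\Delta)\,(1-|z|)^{-2\Delta}\max_{j\le\Delta}|a_j|,$$

where $A(\Delta)$ depends only on $\Delta$. So the $\Delta$-valent functions with $\max_{j\le\Delta}|a_j|=1$ are uniformly bounded on compact sets. It remains to bound their maxima on $[-1/16,1/16]$ from below. If these maxima could tend to zero, Montel's theorem would give a holomorphic limit that vanishes on the segment. This limit would vanish everywhere, contradicting the normalization. □

## 3 Normalizing Problem Instances

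Translate the instance so that $\chi=\{xu:x\in\mathbb R\}$ with $|u|=1$, and identify a facility with its coordinate $x$. Define

$$f_p(x)=w(p)\cdot N(p-xu),\qquad c_p=\langle p,u\rangle,\qquad h_p=|p-c_pu|.$$

The function $f_p$ is convex and $\kappa w(p)$-Lipschitz, and

$$w(p)\max(|x-c_p|,h_p)/\kappa\ \le\ f_p(x)\ \le\ \kappa w(p)\,(|x-c_p|+h_p).\tag{1}$$

Let $U$ be the larger of $\max_p w(p)h_p$ and the optimal value in Lemma 4. By (1), $U/\kappa\le\mathrm{OPT}\le2\kappa nU$. If $U=0$, the solution from Lemma 4 has cost zero and we return it. Otherwise we divide all weights by $U$, so that

$$1/\kappa\le\mathrm{OPT}\le2\kappa n.$$

From now on, let $\delta=\varepsilon/(4\kappa)$ and $K=2\kappa n+2$. Then

$$\mathrm{OPT}+4\delta\le(1+\varepsilon)\mathrm{OPT}\qquad\text{and}\qquad\mathrm{OPT}+4\delta<K.\tag{2}$$

**Lemma 6.** *In $\mathcal O(n\log n)$ time we can implicitly construct median candidates $x_1<\dots<x_M$ with $\log M=\mathcal O(L)$, each computable from its index in $\mathcal O(1)$ time, such that some $k$ or fewer candidates have cost at most $\mathrm{OPT}+\delta$.*

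*Proof.* The *window* of $p$ is the interval with centre $c_p$ and radius $2\kappa^2n/w(p)$. By (1), an optimal solution serves each point from inside its window. Sort the distinct endpoints of all windows. Divide each gap between consecutive endpoints into $G=\lceil4\kappa^3n^2/\delta\rceil$ equal parts. The candidates are the endpoints and the division points.

Consider an optimal facility that serves some points and is not a candidate. The gap containing it lies in the window of every point $p$ that it serves. Moving it to the nearest candidate therefore displaces it by at most $4\kappa^2n/(Gw(p))$. This increases the cost of $p$ by at most $4\kappa^3n/G\le\delta/n$. □

The function $i\mapsto f_p(x_i)$ is unimodal, and by convexity a mode $\mu_p$ can be found by binary search.

## 4 Computing Shortest Paths

In this section, every $p\in P$ has an arbitrary unimodal piecewise simple cost $g_p$ on $[1,M]$, with a known mode $\mu_p$. Let $m\ge n$ be the total size of these functions, and $m_S$ the total size for $S\subseteq P$. The notation $\tilde{\mathcal O}$ hides powers of $\log(mM)$.

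We split each cost into its left and right halves:

$$\ell_p(i)=g_p(\min(i,\mu_p))-g_p(\mu_p),\qquad r_p(i)=g_p(\max(i,\mu_p))-g_p(\mu_p).$$

We also set $\ell_p(0)=r_p(M+1)=\infty$. Both halves are nonnegative, $\ell_p$ is nonincreasing, and $r_p$ is nondecreasing.

**Definition 7.** *The median DAG has nodes $0,\dots,M+1$. The edge $\langle a,b\rangle$, for $a<b$, has weight $W(a,b)=W_P(a,b)$, where*

$$W_S(a,b)=\sum_{p\in S}\min(\ell_p(a),r_p(b)).$$

A *path* always leads from $0$ to $M+1$ and has at least one inner node. We write $|\pi|$ for the number of inner nodes of $\pi$, and $W(\pi)$ for its weight. The next lemma is the observation of [10], with the costs distributed differently among the edges.

**Lemma 8.** *Every $W_S$ is concave Monge. If $Q$ is the set of inner nodes of a path $\pi$, then*

$$W(\pi)=\sum_{p\in P}\Bigl(\min_{i\in Q}g_p(i)-g_p(\mu_p)\Bigr).$$

*Proof.* For $z\le z'$, the difference $\min(y,z')-\min(y,z)$ is nondecreasing in $y$. Taking $z=r_p(b)$, $z'=r_p(b')$ and $y\in\{\ell_p(a'),\ell_p(a)\}$ gives the Monge inequality for a single point. Infinite values are handled by taking limits.

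A point $p$ contributes to $W(a,b)$ only if $a<\mu_p<b$. If $\mu_p\in Q$, it contributes nothing to the path. Otherwise exactly one edge passes over $\mu_p$, and by unimodality one of its ends is the best facility for $p$. □

We cannot afford to visit all nodes, so we process whole intervals at once. Once we know which term attains each minimum in $W_S(a,b)$, the expression separates into a function of $a$ and a function of $b$. The following lemma uses this to relax all edges between two intervals.

**Lemma 9.** *Let $X,Y\subseteq[1,M]$ be intervals with $X$ to the left of $Y$. Let $A$ be piecewise simple on $X$ with size $|A|$, and let $\emptyset\ne S\subseteq P$. The function*

$$T(b)=\min_{a\in X}\bigl(A(a)+W_S(a,b)\bigr),\qquad b\in Y,$$

*has a piecewise simple representation of size $\tilde{\mathcal O}(m_S)$ in which each piece is labelled by one $a$ that attains the minimum on the whole piece. It can be computed in $\tilde{\mathcal O}((|A|+m_S)\tau)$ time.*

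*Proof.* Write $\Phi(a,b)=A(a)+W_S(a,b)$. A *subproblem* consists of a rectangle $[a_1,a_2]\times[b_1,b_2]$, piecewise simple functions $A'$ on $[a_1,a_2]$ and $B'$ on $[b_1,b_2]$, and a set $S'\subseteq S$. We maintain two invariants:

- On the rectangle, $\Phi(a,b)=A'(a)+B'(b)+W_{S'}(a,b)$.
- For every $b\in[b_1,b_2]$, the value $T(b)$ is attained by some $a\in[a_1,a_2]$.

We start with $X\times Y$, $A'=A$, $B'=0$ and $S'=S$. A subproblem is solved as follows.

1. Examine every $p\in S'$. If $\ell_p(a_1)\le r_p(b_1)$, then $\ell_p(a)\le r_p(b)$ on the whole rectangle, so we remove $p$ from $S'$ and add $\ell_p$ to $A'$. If $\ell_p(a_2)>r_p(b_2)$, then $\ell_p(a)>r_p(b)$ on the whole rectangle, so we remove $p$ and add $r_p$ to $B'$. The remaining points are called *active*.
2. If no point is active, find a minimizer $a^*$ of $A'$ piece by piece. Output $A'(a^*)+B'$ on $[b_1,b_2]$ with label $a^*$, and stop.
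3. Otherwise let $b_0=\lfloor(b_1+b_2)/2\rfloor$. For an active $p$, the function $a\mapsto\min(\ell_p(a),r_p(b_0))$ is a constant followed by $\ell_p$, and binary search finds the change. Add these functions to a copy of $A'$ and find a minimizer $a_0$ of the sum. Output $T(b_0)=\Phi(a_0,b_0)$ as a one-element piece with label $a_0$.
4. Recurse on $[a_1,a_0]\times[b_1,b_0-1]$ and $[a_0,a_2]\times[b_0+1,b_2]$, skipping empty rectangles. Pass on the active points and the restrictions of $A'$ and $B'$.

The first invariant is preserved by construction. For the second, let $b<b_0$ and $a_0<a\le a_2$. The Monge property gives

$$\Phi(a_0,b)-\Phi(a,b)\le\Phi(a_0,b_0)-\Phi(a,b_0)\le0,$$

so such an $a$ is not needed. The case $b>b_0$ is symmetric.

The recursion has depth $\mathcal O(\log M)$. We claim that a point is active in at most one of the two children. Indeed, if $p$ is active in the first child, then

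$$\ell_p(a_0)\le r_p(b_0-1)\le r_p(b_0+1),$$

so step 1 removes it in the second. Hence, at every depth, each point is active at most once and is examined at most twice. In particular, there are at most $2|S|$ subproblems of any depth.

Every break of $A'$ is a break of $A$ or of some $\ell_p$ with $p\in S$. Two intervals $[a_1,a_2]$ of the same depth share at most one index, so a pair $\{i,i+1\}$ lies in at most one of them. The functions $A'$ of one depth therefore have total size $\mathcal O(|A|+m_S)$. Likewise, the functions $B'$ have total size $\mathcal O(m_S)$. The temporary functions of step 3 add $\mathcal O(m_S)$ pieces. Thus each depth takes $\tilde{\mathcal O}((|A|+m_S)\tau)$ time and outputs $\mathcal O(m_S)$ pieces. □

The size of the output does not depend on $|A|$. This allows us to apply the lemma repeatedly without the sizes growing.

**Theorem 10.** *For any $\lambda\ge0$, we can find a path $\pi$ minimizing $W(\pi)+\lambda|\pi|$ in $\tilde{\mathcal O}(m\tau)$ time.*

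*Proof.* Let $V(0)=0$ and

$$V(b)=\lambda+\min_{a<b}\bigl(V(a)+W(a,b)\bigr)\quad\text{for }b\in[1,M].$$

We compute $V$ as a piecewise simple function whose pieces are labelled by optimal predecessors. A recursive call receives an interval $I=[s,t]$ and the labelled function

$$E(b)=\lambda+\min_{a<s}\bigl(V(a)+W(a,b)\bigr),\qquad b\in I,$$

and returns $V$ on $I$. Note that $E$ is nondecreasing. The first call has $I=[1,M]$ and $E=\lambda+\sum_pr_p$, with label $0$.

*Case 1. $I$ contains no mode, or $s=t$.* All edges inside $I$ have weight zero. By induction on $a$, we have $V(a)\ge E(s)=V(s)$ for all $a\in I$. Hence $V(b)=\min(E(b),E(s)+\lambda)$. We find the crossover by binary search, preferring $E$ on ties, and give the constant piece the label $s$.

*Case 2. $I$ contains a mode and $s<t$.* Split $I$ into halves $X$ and $Y$, and recursively compute $V$ on $X$. Let $S$ be the set of points whose mode lies in $I$. Only these points contribute to edges inside $I$. So Lemma 9 computes

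$$T(b)=\min_{a\in X}\bigl(V(a)+W(a,b)\bigr),\qquad b\in Y.$$

The input of the recursive call for $Y$ is $\min(E,\lambda+T)$.

To construct this input, we show that $E-T$ is nondecreasing on $Y$. Take $b<b'$. Let $a$ attain $E(b')$ and let $a'$ attain $T(b)$. Then $a<s\le a'$, so

$$\begin{aligned}E(b)+T(b')&\le\lambda+V(a)+V(a')+W(a,b)+W(a',b')\\&\le\lambda+V(a)+V(a')+W(a,b')+W(a',b)=E(b')+T(b).\end{aligned}$$

Hence the minimum equals $E$ on a prefix of $Y$ and $\lambda+T$ on the rest. Binary search finds the crossover.

The depth of the recursion is $\mathcal O(\log M)$. At each depth the sets $S$ are disjoint and there are at most $2n$ calls. Every break that ever occurs in $E$ or $V$ is one of the following:

- a break of the initial $E$;
- a break of one of the functions $T$;
- the split position or the crossover position of a call.

By Lemma 9, there are $\tilde{\mathcal O}(m)$ such positions altogether. The intervals of one depth are disjoint, so the functions handled at that depth have total size $\tilde{\mathcal O}(m)$. The total time is therefore $\tilde{\mathcal O}(m\tau)$.

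Finally, we minimize $V(b)+W(b,M+1)=V(b)+\sum_p\ell_p(b)$ piece by piece and follow the labels. Different nodes of a path have different predecessors, so the path visits each piece of $V$ at most once. □

## 5 Computing k-median

We first replace the price $\lambda$ by a bound on the number of facilities. We keep the setting of Section 4, and let $F$ be the minimum weight of a path with at most $k$ inner nodes.

**Theorem 11.** *Given $\Lambda>F$ and any $\delta>0$, we can find a path with at most $k$ inner nodes and weight at most $F+\delta$ in $\tilde{\mathcal O}(m\tau\log(2+k\Lambda/\delta))$ time.*

*Proof.* Let $\pi(\lambda)$ be the path returned by Theorem 10. If $|\pi(0)|\le k$, then $\pi(0)$ is optimal. Otherwise, note that $|\pi(\Lambda)|\le k$, because $W\ge0$ and $(k+1)\Lambda>F+k\Lambda$. Bisection gives $\lambda_1<\lambda_2\le\lambda_1+\delta/k$ and paths

$$\pi_1=\pi(\lambda_1)=(a_0,\dots,a_{k_1+1}),\qquad\pi_2=\pi(\lambda_2)=(b_0,\dots,b_{k_2+1})$$

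with $k_2\le k<k_1$. Put $e=k-k_2$.

Let $t\ge0$ be the smallest index with $a_{t+e+1}\le b_{t+1}$. It exists because $t=k_2$ qualifies. By minimality, or because $b_0=0$,

$$b_t\le a_{t+e}<a_{t+e+1}\le b_{t+1}.$$

Define

$$\pi=(a_0,\dots,a_{t+e},b_{t+1},\dots,b_{k_2+1}),\qquad\pi'=(b_0,\dots,b_t,a_{t+e+1},\dots,a_{k_1+1}).$$

Then $|\pi|=k$ and $|\pi'|=k_1-e$. The Monge property gives $W(\pi)+W(\pi')\le W(\pi_1)+W(\pi_2)$.

The optimality of $\pi_1$ for $\lambda_1$ gives $W(\pi')\ge W(\pi_1)+\lambda_1e$. The optimality of $\pi_2$ for $\lambda_2$ gives $W(\pi_2)\le F+\lambda_2e$. Together,

$$W(\pi)\le F+(\lambda_2-\lambda_1)e\le F+\delta.\qquad\square$$

If the costs are integer-valued, $\delta=1/2$ gives an exact optimum. So Theorem 11 also solves the unimodal-cost problem of [7] for integer-valued piecewise polynomials on a range given in binary. The time is near-linear in the number of pieces and polynomial in the degree and in $\log(M\Lambda)$.

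We now return to norms, with $\delta$ and $K$ as in Section 3.

**Theorem 12.** *Let $N$ be any norm on $\mathbb R^d$, with $d$ fixed, given by an evaluation oracle and a bound $\kappa$. We can find a $(1+\varepsilon)$-approximate line-constrained $k$-median in $n^2\log^{\mathcal O(1)}(\kappa n/\varepsilon)$ time.*

*Proof.* Take the candidates of Lemma 6, the costs $g_p(i)=f_p(x_i)$, and the family of Lemma 3(b). Then $m=n$ and $\tau=\mathcal O(nL)$. We have $F\le\mathrm{OPT}+\delta<K$, so Theorem 11 applies with $\Lambda=K$. By Lemmas 6 and 8, the solution costs at most $\mathrm{OPT}+2\delta$, and (2) completes the proof. □

The extra factor $n$ is the cost of evaluating a sum of $n$ distances. To remove it, we replace the distances by polynomials, whose sums are as cheap to evaluate as a single term.

**Definition 13.** *A norm $N$ is tame if there are constants $s$, $C\ge1$ and $\theta>0$ with the following property. For any $p$ and any unit vector $u$, let $\varphi(x)=N(p-xu)$. In $\mathcal O(1)$ time we can compute a set $Z$ of at most $s$ reals such that, for every real interval $I$ of length $0<|I|\le\theta\cdot\mathrm{dist}(I,Z)$, the restriction of $\varphi$ to $I$ extends holomorphically to the open disc of radius $4|I|$ around the midpoint of $I$, with modulus at most $C\max_I\varphi$.*

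**Proposition 14.** *For every fixed real $\alpha\ge1$, the norm $L_\alpha$ is tame.*

*Proof.* Take $Z=\{p_j/u_j:u_j\ne0\}$ and $\theta=1/(8\alpha)$, and let $c$ be the midpoint of $I$. For $z$ in the disc, we can write

$$p_j-zu_j=(p_j-cu_j)(1+\zeta_j(z)),$$

where $\zeta_j$ is affine and $|\zeta_j(z)|\le1/(2\alpha)$. The argument of $(1+\zeta_j)^\alpha$ is at most $\alpha\arcsin(1/(2\alpha))\le\pi/4$ in absolute value. Since $c\notin Z$, the sum

$$\sum_j|p_j-cu_j|^\alpha(1+\zeta_j(z))^\alpha$$

has positive real part. Its principal $\alpha$-th root is holomorphic, equals $\varphi$ on $I$, and has modulus at most $\frac32\varphi(c)$. □

**Proposition 15.** *Every fixed semialgebraic norm is tame.*

*Proof.* By quantifier elimination, the relation $y=N(p-xu)$ is a Boolean combination of sign conditions on a fixed list of polynomials in $p,u,x,y$. Substitute $p$ and $u$. Let $H(x,y)$ be the squarefree part of the product of those polynomials that do not become identically zero.

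The graph of $\varphi$ contains no open set, so $H$ vanishes on it. In particular, $H$ has positive degree in $y$. Its total degree is at most a constant $\Delta$. The resultant $R(x)=\mathrm{Res}_y(H,\partial_yH)$ is a nonzero polynomial of constant degree, and it is divisible by the leading coefficient of $H$ in $y$.

If $R$ is constant, let $Z=\emptyset$. Otherwise let $Z$ be the set of real roots of $\mathrm{Res}_y(R(y),R(2x-y))$. The roots of this polynomial are the averages of pairs of complex roots of $R$. So $Z$ contains the real part of every root of $R$.

Take $\theta=1/8$. The open disc of radius $8|I|$ around the midpoint of $I$ contains no root of $R$. On this disc, the solutions $y$ of $H(z,y)=0$ form holomorphic branches that never meet. By continuity, $\varphi$ agrees on $I$ with one branch $\psi$.

If $\psi$ is constant, we are done. Otherwise fix a value $y_0$. If $H(\cdot,y_0)$ is identically zero, then the constant $y_0$ is another branch, and $\psi$ omits this value. If not, $\psi(z)=y_0$ has at most $\Delta$ distinct solutions. Perturbing $y_0$ shows that the same bound holds with multiplicities. So $\psi$ is $\Delta$-valent, and Lemma 5, applied to the rescaled disc, gives the required bound. □

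An approximating polynomial need not be unimodal, whereas Section 4 requires exact unimodality. The next lemma restores it.

**Lemma 16.** *Let $N$ be tame and $\eta=\delta/n$. For every $p$ we can construct, in $L^{\mathcal O(1)}$ time, a unimodal function $g_p$ on $[1,M]$ with mode $\mu_p$ such that*

$$|g_p(i)-\min(f_p(x_i),K)|\le\eta\quad\text{for all }i.$$

*It has $\mathcal O(L^3)$ pieces, each a polynomial in $x_i$ of degree $\mathcal O(L)$.*

*Proof.* Let $J$ be the smallest real interval containing all candidates with $f_p(x_i)\le K$. Such candidates exist by Lemma 6 and (2), and we find $J$ by binary search. By convexity, $f_p\le K$ on $J$. By (1), $|J|\le2\kappa K/w(p)$. Outside $J$ we use the constant $K$.

Halve $J$ recursively, stopping at an interval $I$ as soon as

$$|I|\le\frac{\eta}{\kappa w(p)}\qquad\text{or}\qquad|I|\le\theta\cdot\mathrm{dist}(I,Z).$$

The depth is $\mathcal O(\log(2\kappa^2K/\eta))=\mathcal O(L)$. At each depth, only $\mathcal O(s/\theta+s)$ intervals violate the second condition. So we obtain $\mathcal O(L)$ intervals.

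If $I$ satisfies the first condition, we use the value of $f_p$ at its midpoint. The Lipschitz bound shows that the error is at most $\eta$.

Otherwise, let $g$ interpolate $f_p$ at equally spaced points $y_0,\dots,y_D\in I$, where $D=\lceil\log_2(CK/\eta)\rceil=\mathcal O(L)$. Hermite's formula, on the circle of radius $3|I|$ around the midpoint, gives for $x\in I$

$$|f_p(x)-g(x)|=\left|\frac1{2\pi}\oint\frac{f_p(z)}{z-x}\prod_{j=0}^D\frac{x-y_j}{z-y_j}\,dz\right|\le\frac65\,CK\Bigl(\frac25\Bigr)^{D+1}\le\eta.$$

After locating the ends of the intervals among the candidates, we have a piecewise polynomial function $\hat g$ on $[1,M]$ with error at most $\eta$.

Define $g_p(i)$ as the maximum of $\hat g$ over the indices between $\mu_p$ and $i$, inclusive. This function is unimodal with mode $\mu_p$. The same operation leaves $\min(f_p(x_i),K)$ unchanged, so the error is still at most $\eta$.

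To compute $g_p$, split the pieces at $\mu_p$ and then into $\mathcal O(LD^2)$ monotone runs by Lemma 3(a). Scan the runs away from $\mu_p$. On each run, $g_p$ is a constant followed by $\hat g$, where either part may be empty, and binary search finds the change. □

Combining these approximations with the algorithm for unimodal costs gives our main result.

**Theorem 17.** *Fix the dimension and an $L_\alpha$ norm with $\alpha\ge1$, a semialgebraic norm, or any other tame norm. For any line and any $k$, we can find a $(1+\varepsilon)$-approximate line-constrained $k$-median deterministically in $n\log^{\mathcal O(1)}(n/\varepsilon)$ time on a real RAM.*

*Proof.* Take the functions $g_p$ of Lemma 16 and the family of Lemma 3(a). Then $m=\mathcal O(nL^3)$ and $\tau=L^{\mathcal O(1)}$.

By Lemma 6, the optimum for the costs $g_p$ is at most $\mathrm{OPT}+2\delta$. Since $g_p\ge-\eta$, we have $F\le\mathrm{OPT}+3\delta<K$. Theorem 11 with $\Lambda=K$ therefore runs in $nL^{\mathcal O(1)}$ time. It returns a solution whose cost under the functions $g_p$ is at most $\mathrm{OPT}+3\delta$.

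Under the truncated costs $\min(f_p,K)$, this solution costs at most $\mathrm{OPT}+4\delta$, which is less than $K$. So no demand point pays a truncated cost. The true cost is thus at most $\mathrm{OPT}+4\delta\le(1+\varepsilon)\mathrm{OPT}$. □

## 6 Bounding the Number of Evaluations

We now show that the quadratic dependence on $n$ in Theorem 12 is necessary. We construct an instance with $n/2$ optimal solutions, which together use $\Omega(n^2)$ well-separated directions. A small change of the norm in any one of these directions breaks the tie.

Let $n=2h\ge6$ and $\gamma=1/n^2$. Define $c_1,\dots,c_n$ through their partial sums $\sigma_j=c_1+\dots+c_j$:

$$\sigma_j=\begin{cases}-j-\gamma j(h-j)/2&\text{if }0\le j\le h,\\-\sqrt{j(n-j)}&\text{if }h\le j\le n.\end{cases}$$

For $j\le h$ we have $c_j=-1+\gamma(j-(h+1)/2)$, which lies in $(-2,0)$. The remaining $c_j$ are positive and increasing by concavity, and $c_n=\sqrt{n-1}$. So the whole sequence is increasing and has sum zero.

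The demand points are $(c_j,n)$ with unit weights, $\chi$ is the horizontal axis, and $k=2$. The base norm is

$$N_0(x,y)=\max_{|s|\le1}\bigl|2sx+(1-s^2)y\bigr|.$$

For $y>0$ we have

$$2sx+(1-s^2)y=y+x^2/y-y(s-x/y)^2,\qquad-2sx-(1-s^2)y\le2|x|.\tag{3}$$

Hence $N_0(x,y)=y+x^2/y$ for $|x|\le y$, and the maximum is attained at $s=x/y$. For $|x|\ge|y|$, we have $N_0(x,y)=2|x|$, attained at $s=\pm1$. Let $\mathrm{OPT}_0$ be the optimum under $N_0$.

**Lemma 18.** *We have $\mathrm{OPT}_0\le2n^2$. For every $h\le i<n$, some optimal solution serves the first $i$ points from $a_i=-\sqrt{(n-i)/i}$. The $h^2$ numbers $c_j-a_i$, for $j\le h\le i<n$, lie in $[-2,2]$ and are pairwise at least $\gamma$ apart.*

*Proof.* The function $N_0(x,n)$ is nondecreasing in $|x|$, so we may keep the facilities in $[c_1,c_n]$. There the cost of serving point $j$ from $a$ is $n+(c_j-a)^2/n$. Thus an optimal solution splits the points into a prefix and a suffix, and serves each from its mean. For a prefix of length $i$, the cost is

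$$n^2+\frac1n\sum_jc_j^2-\frac{\sigma_i^2}{i(n-i)}.$$

Using only one facility amounts to omitting the last term. The last fraction equals $1$ for $h\le i<n$. For $i<h$ it is at most $1$, because

$$\sigma_i^2\le i^2\bigl(1+2\gamma(h-i)\bigr)\le i^2+2i(h-i)=i(n-i).$$

So all splits with $h\le i<n$ are optimal, and their left means are $\sigma_i/i=a_i\in[-1,0)$. Since $c_j^2\le n$, we get $\mathrm{OPT}_0\le n^2+n\le2n^2$.

The derivative of $-\sqrt{n/t-1}$ is at least $1/(2n)$ for $h\le t<n$. Hence consecutive values $a_i$ differ by at least $1/(2n)=h\gamma$. The numbers $c_1,\dots,c_h$ form an arithmetic progression with step $\gamma$, which proves the separation. □

**Theorem 19.** *Let $n\ge6$ be even and $\varepsilon\le1/(8n^7)$. Suppose a randomized algorithm accesses the norm only by evaluating it, and solves the above instance within a factor of $1+\varepsilon$, with probability at least $2/3$, for every norm with $\kappa=3$. Then it makes at least $n^2/6-2n$ evaluations in the worst case.*

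*Proof.* Let $\rho=\gamma/(2n)$. For $j\le h\le i<n$, let $J_{ij}$ be the open interval of radius $\rho$ around $s_{ij}=(c_j-a_i)/n$. By Lemma 18, these $h^2$ intervals are disjoint and lie in $(-1/2,1/2)$. Define

$$N_{ij}(x,y)=\max_{s\in[-1,1]\setminus J_{ij}}\bigl|2sx+(1-s^2)y\bigr|.$$

The values $s=\pm1/2$ remain available, so

$$|x|+\tfrac34|y|\le N_{ij}(x,y)\le N_0(x,y)\le2|x|+|y|.$$

Thus $N_0$ and all $N_{ij}$ are norms with $\kappa=3$. Say that $(x,y)$ *hits* $J_{ij}$ if $y\ne0$ and $x/y\in J_{ij}$. The norms $N_{ij}$ and $N_0$ agree on every vector that does not hit $J_{ij}$.

Consider the vector $v=(c_j-a_i,n)$. Its first coordinate $x$ satisfies

$$2|x|=N_0(v)-n(1-|s_{ij}|)^2\le N_0(v)-n\rho^2.$$

Together with (3), this gives $N_{ij}(v)\le N_0(v)-n\rho^2$. By Lemma 18, the optimum under $N_{ij}$ is therefore at most $\mathrm{OPT}_0-1/(4n^5)$. Since $\varepsilon\cdot\mathrm{OPT}_0\le1/(4n^5)$, a $(1+\varepsilon)$-approximate solution under $N_{ij}$ costs strictly less than $\mathrm{OPT}_0$. Under $N_0$, the same solution costs at least $\mathrm{OPT}_0$. So one of the at most $2n$ vectors from its facilities to the demand points hits $J_{ij}$.

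Suppose that the algorithm always makes at most $q$ evaluations. Fix its random bits and run it on $N_0$. Its queries and the vectors determined by its output hit at most $q+2n$ intervals. For every other interval $J_{ij}$, the run on $N_{ij}$ is identical, and its output is not a $(1+\varepsilon)$-approximation. Averaging over the random bits and the $h^2$ norms gives $(q+2n)/h^2\ge2/3$. □

Each $N_{ij}$ is itself semialgebraic, with a description of constant size. So the near-linear bound of Theorem 17 requires access to the description of the norm, and cannot be obtained from evaluations alone.
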